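# Exact Second-Order Cone Formulations of Third and Fourth Order Dominance Constraints on Finitely Many Scenarios, and an Obstruction from Order Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order dominance constraint needs to be checked only on the support of the benchmark, which turns it into a linear system when there are finitely many scenarios. This reduction fails in third order, and we determine what replaces it. For $N$ scenarios and a benchmark with $M$ atoms, we give exact formulations of third and fourth order dominance constraints with $O(NM)$ three-dimensional second-order cones. We then show that four is the last order for which this is possible. In every order $k\ge5$, the size of an exact semidefinite formulation cannot be bounded in terms of $N$ and $M$: it tends to infinity for $N=M=5$ as one probability tends to zero. In every order $k\ge8$, an explicit constraint with five equally likely scenarios has no exact semidefinite formulation at all.

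*2020 Mathematics Subject Classification.* Primary: 90C15, 90C22; Secondary: 90C34, 14P10.

*Key words and phrases.* Higher order dominance, stochastic semi-infinite programming, second-order cone programming, spectrahedral shadow.

## 1. Introduction.

Dominance constraints, brought into stochastic programming by Dentcheva and Ruszczyński [5], require a random outcome to be preferred to a benchmark by a whole class of decision makers. The second order corresponds to risk aversion. The third order [19] adds prudence and the fourth adds temperance, and each step enlarges the set of admissible decisions.

Let $k\ge2$ be an integer. Following Fishburn [9], we say that $G$ dominates $Y$ in order $k$, written $G\succeq_kY$, if

$$
\mathbb E[(t-G)_+^{k-1}]\le\mathbb E[(t-Y)_+^{k-1}],\qquad\forall t\in\mathbb R.\tag{1}
$$

We are concerned with the program

$$
\min_{x\in X}\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq_kY.\tag{2}
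$$

In computation, $\xi$ takes values $\xi^1,\dots,\xi^N$ with probabilities $p_i>0$, and $Y$ takes values $y_1<\dots<y_M$ with probabilities $q_j>0$. The constraint then says that $z_i\le G(x,\xi^i)$, $i=1,\dots,N$, for some $z$ in the convex set

$$
\mathcal D_k:=\Big\{z\in\mathbb R^N:\ \sum_ip_i(t-z_i)_+^{k-1}\le\sum_jq_j(t-y_j)_+^{k-1},\ \ \forall t\in\mathbb R\Big\}.\tag{3}
$$

For $k=2$, the index set in (1) can be reduced to the support of $Y$. This was proved in [5] for discrete benchmarks and by Liu, Sun and Xu [14, Proposition 1] in general. It justifies the entropic scheme of [14], which draws its thresholds from the law of $Y$. It also gives a linear formulation of $\mathcal D_2$; see [12, 15] for others. For $k=3$ the reduction is false (Example 1). We therefore ask whether the semi-infinite system can still be replaced, exactly, by a finite system that a conic solver accepts.

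To our knowledge, this has been open for every $k\ge3$. Post and Kopa [16] optimize under a quadratically constrained sufficient condition for third order dominance, and Fang and Post [7] use sufficient conditions in higher orders. Lakshmanan, Pichler and Kopa [13] reduce (1) to finitely many test points, but these depend implicitly on the decision. Fang and Post [6] give exact systems for testing whether a given prospect is optimal (up to order four) or efficient (up to order five). Their unknowns describe a utility function at known outcome levels. In (3), the outcome levels are the unknowns.

Our results are as follows.

* The set $\mathcal D_3$ has an exact formulation with $2NM+N$ three-dimensional second-order cones, and $\mathcal D_4$ has one with $8NM+2M$. Both use $O(NM)$ linear constraints. The third order result comes from a criterion indexed by the support of $Y$, valid for all square integrable $G$ and bounded $Y$ (Theorems 3.1 and 3.3).
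* For every $k\ge5$, no function of $N$ and $M$ bounds the size of an exact semidefinite formulation of $\mathcal D_k$ (Theorem 4.3(i)).
* For every $k\ge8$, if $N=5$, $p_i=1/5$ and $Y$ is uniform on five consecutive integers, then $\mathcal D_k$ has no exact semidefinite formulation (Theorem 4.3(ii)).

Thus, among the orders $k\ge2$, semidefinite formulations of size bounded in terms of $N$ and $M$ exist precisely when $k\le4$. For $k=5,6,7$ the lower bound uses a scenario of small probability. In these three orders we do not decide whether each individual instance has some finite formulation. Nothing here restricts approximate formulations.

Convex semialgebraic sets without a semidefinite formulation were first found by Scheiderer [17], and Bodirsky, Kummer and Thom [3] added the copositive cones of size at least five. Our proof is direct and does not use their criteria. It shares with [17] the passage to a generic smooth point, and with [3] the role of fractional powers.

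Section 2 shows that in every order the constraint separates over the scenarios. Section 3 constructs the second-order cone formulations, Section 4 proves the lower bounds, and Section 5 works out two examples.

Throughout, $d:=k-1$, $a_+:=\max\{a,0\}$, and $\Pi_d$ is the space of real polynomials in one variable of degree at most $d$. For matrices, $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $\|\cdot\|$ is the associated norm. A *cone constraint* is an inequality $u^2\le vw$ with $v,w\ge0$, where $u,v,w$ are affine in the variables. It describes a three-dimensional second-order cone, or equivalently a $2\times2$ linear matrix inequality. A *semidefinite formulation of size $r$* of a set $K$ is a representation

$$
K=\{z:\ \mathcal M(z,w)\text{ is positive semidefinite for some }w\},
$$

where $\mathcal M$ is an affine map into the real symmetric $r\times r$ matrices. We write $\operatorname{xc}(K)$ for the least such $r$, and $\operatorname{xc}(K)=\infty$ if there is none. The map $\mathcal M$ may depend on the data in any way.

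## 2. Reformulation.

The right hand side of (3) is a polynomial in $t$ between consecutive atoms of $Y$. We first show that this polynomial can be divided among the scenarios without loss. For $\lambda\in[0,1]$, let

$$
\ell_j(\lambda,z):=(1-\lambda)(y_j-z)+\lambda(y_{j+1}-z)\quad(j<M),\qquad\ell_M(\lambda,z):=(1-\lambda)(y_M-z)+\lambda,
$$

and let $P_j(\lambda):=\sum_{l\le j}q_l\,\ell_j(\lambda,y_l)^d$. Substitute $t=(1-\lambda)y_j+\lambda y_{j+1}$ for $j<M$ and $t=y_M+\lambda/(1-\lambda)$ for $j=M$. The inequality at $t=y_1$ implies those at $t<y_1$, so $z\in\mathcal D_k$ if and only if

$$
\sum_ip_i\,\ell_j(\lambda,z_i)_+^d\le P_j(\lambda),\qquad\lambda\in[0,1],\quad j=1,\dots,M.\tag{4}
$$

We use the Markov–Krein theorem [11, Chapters II and III] in the following form. Among the nonnegative measures on $[0,1]$ with prescribed moments of orders $0,\dots,d$, if there are any, a single measure maximizes $\int g\,d\mu$ for all smooth $g$ with $g^{(d+1)}>0$. The same measure then does so for uniform limits of such functions.

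**Proposition 1.** *Let $k\ge2$. Then $z\in\mathcal D_k$ if and only if there are $R_{ij}\in\Pi_d$ such that, for all $i$ and $j$,*

$$
R_{ij}\ge\ell_j(\cdot,z_i)_+^d\ \text{ on }[0,1],\qquad\sum_ip_iR_{ij}=P_j.\tag{5}
$$

**Proof.** Clearly (5) implies (4). Assume (4), fix $j$, and put $g_i:=\ell_j(\cdot,z_i)_+^d$. On $[0,1]$, each $g_i$ either belongs to $\Pi_d$ or is a positive multiple of some $(\lambda-\lambda_0)_+^d$. Hence the Markov–Krein theorem applies to it.

The convex set $K:=\{\sum_ip_iR_i:R_i\in\Pi_d,\ R_i\ge g_i\}$ is closed, because the $R_i$ are nonnegative and so remain bounded when their sum does. Suppose $P_j\notin K$. Then some linear functional $\Lambda$ on $\Pi_d$ satisfies

$$
\Lambda(P_j)<\sum_ip_i\Lambda^+(g_i),\qquad\Lambda^+(g):=\inf\{\Lambda(R):R\in\Pi_d,\ R\ge g\}.
$$

Adding a nonnegative polynomial preserves $K$, so $\Lambda$ is nonnegative on such polynomials. Thus $\Lambda^+$ is a finite, monotone, sublinear functional on $C[0,1]$ that extends $\Lambda$. By the Hahn–Banach and Riesz theorems, $\Lambda^+(g_i)=\int g_i\,d\mu_i$ for a nonnegative measure $\mu_i$ representing $\Lambda$. If $\mu^*$ is the Markov–Krein measure representing $\Lambda$, then

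$$
\Lambda(P_j)<\int\sum_ip_ig_i\,d\mu^*\le\int P_j\,d\mu^*=\Lambda(P_j),
$$

a contradiction. $\square$

In the language of adjustable robust optimization [2], piecewise polynomial decision rules in the threshold are exact. Each inequality in (5) is an affine preimage of the fixed convex set

$$
\mathcal C_k:=\{(\alpha,\beta,R)\in\mathbb R^2\times\Pi_d:\ R(\lambda)\ge((1-\lambda)\alpha+\lambda\beta)_+^d\ \text{ on }[0,1]\}.
$$

The remaining question is whether standard cones can describe enough of these majorants.

## 3. Second-order cone formulations.

For $k=3$ and $k=4$ we construct the majorants explicitly, by Hermite interpolation at a node common to all scenarios. The node is not a variable of the resulting systems.

### 3.1. Third order.

The next theorem is the third order counterpart of [14, Proposition 1]. It does not require discrete distributions.

**Theorem 3.1.** *Let $G$ be square integrable, let $Y$ have compact support $T$, and put $\bar y:=\max T$. Then $G\succeq_3Y$ if and only if both of the following hold.*

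*(a) For every $y\in T$ there are integrable random variables $U,V,W$ such that*

$$
(y-G)_+^2\le U,\qquad V^2\le UW,\qquad0\le W\le1,\tag{6}
$$

$$
\mathbb E[U]\le\mathbb E[(y-Y)_+^2],\qquad\mathbb E[V]\ge\mathbb E[(y-Y)_+],\qquad\mathbb E[W]\le\operatorname{Prob}\{Y<y\}.\tag{7}
$$

*(b) There is a square integrable $S\le G$ with $\mathbb E[S]\ge\mathbb E[Y]$ and $\mathbb E[(\bar y-S)^2]\le\mathbb E[(\bar y-Y)^2]$.*

*The variables $U,V,W,S$ can be chosen as functions of $G$.*

**Proof.** *Sufficiency.* For $t\le\bar y$, let $y$ be the least point of $T\cap[t,\infty)$ and put $\tau:=y-t$. By (6), $t-G\le\sqrt U-\tau\sqrt W$, so

$$
(t-G)_+^2\le(\sqrt U-\tau\sqrt W)^2\le U-2\tau V+\tau^2W.
$$

By (7), the expectation of the right hand side is at most $\mathbb E[(t-Y)^2\mathbf 1_{\{Y<y\}}]$. This equals $\mathbb E[(t-Y)_+^2]$, because $Y$ has no mass in $[t,y)$. For $t\ge\bar y$, expanding in powers of $t-\bar y$ and using (b) gives

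$$
\mathbb E[(t-G)_+^2]\le\mathbb E[(t-S)^2]\le\mathbb E[(t-Y)^2].
$$

*Necessity of (a).* Fix $y\in T$. Let $\alpha,\beta,\pi$ be the three right hand sides in (7), and put $\zeta:=(y-G)_+$. If $\pi=0$, then $\alpha=\beta=0$ and $\zeta=0$ almost surely, so $U=V=W=0$ will do. Let $\pi>0$, so that $\beta>0$. Dominance at $t=y-\tau$ implies

$$
D(\tau):=\alpha-2\beta\tau+\pi\tau^2-\mathbb E[(\zeta-\tau)_+^2]\ge0,\qquad\tau\ge0.
$$

The function $D$ is continuously differentiable. There are two cases.

Case 1. $D(0)=D'(0)=0$. Then $\mathbb E[\zeta^2]=\alpha$ and $\mathbb E[\zeta]=\beta$. For $\tau>0$,

$$
0\le\frac{D(\tau)}{\tau^2}=\pi-\mathbb E\Big[\frac{(\zeta-\tau)_+^2-\zeta^2+2\tau\zeta}{\tau^2}\Big]\le\pi-\operatorname{Prob}\{\zeta\ge\tau\}.
$$

Letting $\tau\downarrow0$ shows that $(U,V,W)=(\zeta^2,\zeta,\mathbf 1_{\{\zeta>0\}})$ satisfies (6)–(7).

Case 2. Otherwise $D(\tau)/\tau^2\to\infty$ as $\tau\downarrow0$. This ratio tends to $\pi$ as $\tau\to\infty$ and is less than $\pi$ for $\tau>\alpha/(2\beta)$. It therefore attains its minimum $c\ge0$ at some $s\in(0,\infty)$.

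Put $C:=\min\{1,\zeta/s\}$ and $\delta:=D(0)$. The functions $(\zeta-\tau C)^2$ and $(\zeta-\tau)_+^2$ have the same value at $\tau=0$, and the same value and derivative at $\tau=s$. Since $D(\tau)-c\tau^2$ vanishes with its derivative at $s$,

$$
\alpha-2\beta\tau+\pi\tau^2-\mathbb E[(\zeta-\tau C)^2]-c\tau^2=\delta(1-\tau/s)^2.
$$

Comparing coefficients gives

$$
\alpha=\mathbb E[\zeta^2]+\delta,\qquad\beta=\mathbb E[\zeta C]+\delta/s,\qquad\pi\ge\mathbb E[C^2]+\delta/s^2.
$$

Let $Z:=\delta(1-C^2)/(1-\mathbb E[C^2])$ if $\delta>0$, and $Z:=0$ otherwise. As $\pi\le1$, this is well defined, with $\mathbb E[Z]=\delta$ and $0\le Z/s^2\le1-C^2$. Set

$$
U:=\zeta^2+Z,\qquad V:=\zeta C+Z/s,\qquad W:=C^2+Z/s^2.
$$

Then $V^2\le UW$ by the Cauchy–Schwarz inequality, and the rest of (6)–(7) is immediate.

*Necessity of (b).* For $t\ge\bar y$, the function $F(t):=\mathbb E[(t-Y)^2]-\mathbb E[(t-G)_+^2]$ is nonnegative, and

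$$
F'(t)=2\big(\mathbb E[\min\{G,t\}]-\mathbb E[Y]\big).
$$

Letting $t\to\infty$ shows that $\mathbb E[G]\ge\mathbb E[Y]$. Let $s$ be the least $t\ge\bar y$ with $F'(t)\ge0$, with $s=\infty$ if there is none, and put $S:=\min\{G,s\}$.

If $s=\bar y$, then (b) follows from $F'(\bar y)\ge0$ and $F(\bar y)\ge0$. If $s>\bar y$, then $\mathbb E[S]=\mathbb E[Y]$. In that case $\operatorname{Var}Y-\operatorname{Var}S$ equals $F(s)$ when $s<\infty$, and $\lim_{t\to\infty}F(t)$ when $s=\infty$. It is thus nonnegative, and (b) follows. $\square$

Let $\alpha_j,\beta_j,\pi_j$ denote the right hand sides of (7) at $y=y_j$. By Theorem 3.1, $z\in\mathcal D_3$ if and only if the following system is solvable:

$$
\begin{aligned}
&y_j-z_i\le e_{ij},\quad e_{ij}^2\le u_{ij},\quad v_{ij}^2\le u_{ij}w_{ij},\quad0\le w_{ij}\le1&&\forall i,j,\\
&\textstyle\sum_ip_iu_{ij}\le\alpha_j,\quad\sum_ip_iv_{ij}\ge\beta_j,\quad\sum_ip_iw_{ij}\le\pi_j&&\forall j,\\
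&s_i\le z_i,\quad(y_M-s_i)^2\le h_i&&\forall i,\\
&\textstyle\sum_ip_is_i\ge\mathbb E[Y],\quad\sum_ip_ih_i\le\alpha_M.
\end{aligned}\tag{8}
$$

It contains $2NM+N$ cone constraints.

### 3.2. Fourth order.

Put $\kappa_j:=1/(y_{j+1}-y_j)$ for $j<M$ and $\kappa_M:=0$. The substitution $t=y_j+\theta/(1+\kappa_j\theta)$ maps $\theta\in[0,\infty)$ onto $[y_j,y_{j+1})$, where $y_{M+1}:=\infty$. Define

$$
\varphi_{\kappa,B}(\theta):=\big(\theta-B(1+\kappa\theta)\big)_+^3,\qquad Q_j(\theta):=\sum_{l\le j}q_l\big(\theta+(y_j-y_l)(1+\kappa_j\theta)\big)^3.
$$

Multiplying (3) by $(1+\kappa_j\theta)^3$ shows that $z\in\mathcal D_4$ if and only if

$$
\sum_ip_i\,\varphi_{\kappa_j,z_i-y_j}\le Q_j\ \text{ on }[0,\infty),\qquad j=1,\dots,M.\tag{9}
$$

For $\kappa\ge0$, let $\mathcal K_\kappa$ be the set of $(B,R)\in\mathbb R\times\Pi_3$ for which there are nonnegative numbers $c,v,r_1,r_2$, $a_1,a_2,a_3$, $w_1,w_2,w_3$, $m_1,\dots,m_4$ satisfying the linear constraints

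$$
\begin{gathered}
R(\theta)=a_3\theta^3-r_1\theta^2+r_2\theta+3w_1\theta^2(1+\kappa\theta)+3w_2\theta(1+\kappa\theta)^2+w_3(1+\kappa\theta)^3,\\
B=c-w_1,\qquad1-\kappa c\le a_1,\qquad a_3+\kappa v\le a_2,\qquad v\le c,\\
r_1+m_3+\tfrac14m_4\le2(v+m_1),
\end{gathered}\tag{10}
$$

and the eight cone constraints

$$
\begin{gathered}
w_1^2\le w_2,\qquad w_2^2\le w_1w_3,\qquad a_1^2\le a_2,\qquad a_2^2\le a_1a_3,\\
m_1^2\le vm_2,\qquad m_2^2\le m_1m_3,\qquad m_2^2\le vm_4,\qquad(v+m_1)^2\le a_3r_2.
\end{gathered}\tag{11}
$$

Let $s>0$, and let $g$ be a continuously differentiable function on $[0,\infty)$ for which $g(\theta)/\theta^3$ has a finite limit at infinity. We write $I_sg$ for the unique element of $\Pi_3$ that has this limit as its cubic coefficient and matches $g(0)$, $g(s)$ and $g'(s)$. The operator $I_s$ is linear and fixes $\Pi_3$.

**Lemma 3.2.** *Let $\kappa\ge0$ and $B\in\mathbb R$.*

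*(i) If $(B,R)\in\mathcal K_\kappa$, then $R\ge\varphi_{\kappa,B}$ on $[0,\infty)$.*

*(ii) For every $s>0$ we have $(B,I_s\varphi_{\kappa,B})\in\mathcal K_\kappa$, with auxiliary variables bounded independently of $s$.*

**Proof.** We drop the subscript $\kappa$. If $\sigma=1-\nu-\nu^2/2$, then

$$
(1+\nu)^2=3-2\sigma,\qquad2+2\nu-\nu^3-\tfrac14\nu^4=3-\sigma^2.\tag{12}
$$

Part (i). Since $\varphi_B(\theta)$ is convex in $B$ and $c,w_1\ge0$,

$$
\varphi_{c-w_1}\le\varphi_c+(\varphi_{-w_1}-\varphi_0).
$$

By (11), $w_2\ge w_1^2$ and $w_3\ge w_1^3$. Hence the last three terms of $R$ sum to at least $\varphi_{-w_1}-\varphi_0$. It remains to show that $R_0(\theta):=a_3\theta^3-r_1\theta^2+r_2\theta$ satisfies $R_0\ge\varphi_c$.

We have $R_0\ge0$, because $r_1\le2(v+m_1)\le2\sqrt{a_3r_2}$. Put $A:=a_3^{1/3}$. By (10)–(11), $1-\kappa c\le a_1\le A$ and $a_2\le A^2$. If $v=0$, then $m_1=r_1=0$, and so $R_0\ge A^3\theta^3\ge\varphi_c$.

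Let $v>0$. Then $A>0$, and we put $C:=v/A^2$. If $\kappa=0$, then $A\ge1$ and $C\le v\le c$. If $\kappa>0$, then

$$
\kappa C\le(a_2-a_3)/A^2\le1-A\le\kappa c.
$$

In both cases $C\le c$, so $\varphi_c(\theta)=((1-\kappa c)\theta-c)_+^3\le(A\theta-C)_+^3$.

With $\nu:=m_1/v$, the constraints (11) give $m_3\ge\nu^3v$ and $m_4\ge\nu^4v$. From (10)–(12) we obtain $r_1\le(3-\sigma^2)A^2C$ and $r_2\ge(3-2\sigma)AC^2$. Therefore

$$
R_0(\theta)-(A\theta-C)^3=(3A^2C-r_1)\theta^2+(r_2-3AC^2)\theta+C^3\ge C(\sigma A\theta-C)^2\ge0.
$$

Together with $R_0\ge0$, this gives $R_0\ge(A\theta-C)_+^3\ge\varphi_c$.

Part (ii). Now put $A:=1-\kappa B$, so that $\varphi_B=(A\theta-B)_+^3$. Variables that are not mentioned are set to zero.

Case 1. $B\le0$. Then $\varphi_B$ is a polynomial on $[0,\infty)$. Take $a_l=1$ and $w_l=(-B)^l$.

Case 2. $B>0\ge A$. Then $\varphi_B=0$. Take $c=B$.

Case 3. $A,B>0$ and $As\le B$. Then $I_s\varphi_B=A^3\theta(\theta-s)^2$. Take $c=B$, $a_l=A^l$, $v=A^3s$, $r_1=2v$ and $r_2=A^3s^2$.

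Case 4. $A,B>0$ and $As>B$. With $\sigma:=B/(As)\in(0,1)$,

$$
I_s\varphi_B=(A\theta-B)^3+B(\sigma A\theta-B)^2.
$$

Put $\nu:=\sqrt{3-2\sigma}-1\in(0,1)$, so that (12) holds. Take $c=B$, $a_l=A^l$, $v=A^2B$, $m_l=\nu^lv$, $r_1=(3-\sigma^2)v$ and $r_2=(3-2\sigma)AB^2$.

In Cases 3 and 4 we have $A\le1$ and $v\le A^2B$, which gives $v\le c$ and $a_3+\kappa v\le a_2$. The other constraints hold with equality. The bounds $v\le A^2B$, $r_1\le3v$, $r_2\le3AB^2$ and $m_l\le v$ do not depend on $s$. $\square$

**Theorem 3.3.** *A vector $z$ belongs to $\mathcal D_4$ if and only if there are $R_{ij}\in\Pi_3$ such that, for all $i$ and $j$,*

$$
(z_i-y_j,R_{ij})\in\mathcal K_{\kappa_j},\qquad Q_j-\sum_ip_iR_{ij}\ge0\ \text{ on }[0,\infty).\tag{13}
$$

*This system can be written with $8NM+2M$ cone constraints and $O(NM)$ linear constraints.*

**Proof.** By Lemma 3.2(i), (13) implies (9). Conversely, assume (9), fix $j$, and write $\varphi_i:=\varphi_{\kappa_j,z_i-y_j}$. For $\epsilon>0$, let

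$$
D(\theta):=Q_j(\theta)+\epsilon(1+\theta^3)-\sum_ip_i\varphi_i(\theta)\ge\epsilon(1+\theta^3).
$$

The ratio $D(\theta)/\theta$ attains its minimum $c>0$ at some $s\in(0,\infty)$. The cubic $I_sD-c\theta$ has a double zero at $s$, a positive value at $0$ and a positive leading coefficient. It is therefore nonnegative on $[0,\infty)$, and so is

$$
I_sD=Q_j+\epsilon(1+\theta^3)-\sum_ip_iI_s\varphi_i.
$$

By Lemma 3.2(ii), the polynomials $I_s\varphi_i$ and their auxiliary variables converge along some sequence $\epsilon\downarrow0$. The constraints (10)–(11) are closed, so the limits satisfy (13).

Finally, an element of $\Pi_3$ is nonnegative on $[0,\infty)$ exactly when it equals $g_0(\theta)+\theta g_1(\theta)$ with $g_0,g_1\in\Pi_2$ nonnegative on $\mathbb R$ [11, Chapter V]. This takes two cone constraints for each $j$. $\square$

Fourth order dominance is sometimes defined relative to a bounded interval containing all outcomes; see [18]. If $\bar t$ is its right endpoint, that definition imposes (1) for $t\le\bar t$, together with $\mathbb E[(\bar t-G)^l]\le\mathbb E[(\bar t-Y)^l]$ for $l=1,2$. The proof above treats each $j$ separately, so it covers this version too. One takes $\kappa_M=1/(\bar t-y_M)$, or omits $j=M$ if $\bar t=y_M$, and adds the two convex moment constraints.

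## 4. Semidefinite formulations.

From order five on, a polynomial majorant can touch at two interior thresholds that are arbitrarily close together. We show that this is incompatible with semidefinite formulations of bounded size.

### 4.1. Factorizations.

The first lemma combines three known ideas: the factorization theorem of Gouveia, Parrilo and Thomas [10], the rescaling of factorizations [4], and the lower semicontinuity of positive semidefinite rank [8]. We prove the form that we need.

**Lemma 4.1.** *Let $\operatorname{xc}(K_n)\le r$ for all $n$. For $P$ and $Q$ in two index sets, let $z_n(P)\in K_n$, and let $L_{n,Q}$ be an affine function that is nonnegative on $K_n$. Suppose that $L_{n,Q}(z_n(P))\to S(P,Q)$ for all $P,Q$, and that $S\le\gamma<\infty$. Then there are positive semidefinite matrices $A(P),B(Q)$ of size $r+1$ such that*

$$
S(P,Q)=\langle A(P),B(Q)\rangle,\qquad\operatorname{tr}A(P)\le r+1,\qquad\operatorname{tr}B(Q)\le\gamma+1.
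$$

**Proof.** Fix $n$ and a formulation $\mathcal M$ of $K_n$. Restrict $(z,w)$ to the affine hull of the feasible set, and compress $\mathcal M$ to its range at a relative interior point. This leaves the feasible set unchanged and makes the matrix inequality strictly feasible. By semidefinite duality, every affine $L\ge0$ on $K_n$ satisfies $L(z)=\langle Z,\mathcal M(z,w)\rangle+c$ on the feasible set, with $Z$ positive semidefinite and $c\ge0$. The matrices $\operatorname{diag}(\mathcal M(z,w),1)$ and $\operatorname{diag}(Z,c)$ thus factorize $L_{n,Q}(z_n(P))$ in size at most $r+1$.

Now fix finitely many $P$ and $Q$, and $\epsilon\in(0,1)$. For large $n$, the factorization above is within $\epsilon$ of $S$ on these indices. Compress all factors to the range of the sum of the chosen $A(P)$. Let $\bar A$ maximize the determinant over the convex hull of these $A(P)$. Replacing $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$, we may assume $\bar A=I$.

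Optimality of $I$ gives $\operatorname{tr}(A(P)-I)\le0$. Since $I$ is a convex combination of the $A(P)$, we also have $\operatorname{tr}B(Q)\le\gamma+1$. After padding with zeros, we have an $\epsilon$-accurate factorization on the chosen indices that obeys the trace bounds.

The families of positive semidefinite matrices obeying these bounds form a compact space, by Tychonoff's theorem. The finite intersection property now yields an exact factorization. $\square$

Let $d\ge4$. For $1\le a<b\le2$, let $H_{ab}\in\Pi_3$ be the remainder of $t^d$ on division by $(t-a)^2(t-b)^2$. The error formula of Hermite interpolation gives

$$
t^d-H_{ab}(t)\ge(t-a)^2(t-b)^2,\qquad t\in[1,2].\tag{14}
$$

For $(t,u)\in[1,2]\times(0,1]$, define the bounded function

$$
S(a,b;t,u):=t^d-H_{ab}(t)+d\,u^{d-1}(b-t)+(d-1)u^d.\tag{15}
$$

**Lemma 4.2.** *There are no bounded families of positive semidefinite matrices $A(a,b)$, $B(t,u)$ of a common finite size with $S(a,b;t,u)=\langle A(a,b),B(t,u)\rangle$.*

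**Proof.** Suppose that there are. We use standard facts about semialgebraic functions, for which see [1].

Step 1. We make one factor semialgebraic. The pairs $(A(a,b),S(a,b;\cdot,\cdot))$ lie in a finite dimensional vector space, so finitely many of them span all the others. Hence, for given $(t,u)$, finitely many of the equations

$$
\langle A(a,b),CC^T\rangle=S(a,b;t,u)
$$

in a square matrix $C$ imply all of them. These equations are polynomial in $(t,u,C)$ and have the uniformly bounded solutions $B(t,u)^{1/2}$. By semialgebraic choice, they have a bounded semialgebraic solution $C(t,u)$. With $E_{ab}:=A(a,b)^{1/2}$,

$$
\|E_{ab}C(t,u)\|^2=S(a,b;t,u).\tag{16}
$$

Step 2. We expand at $u=0$. Each entry $c(t,u)$ of $C$ satisfies an identity $\Psi(t,u,c(t,u))=0$ with a nonzero polynomial $\Psi$. Let $e$ bound the degrees of these polynomials, and put $m:=2\cdot e!$. For $t$ outside a finite set, none of the polynomials $\Psi(t,\cdot,\cdot)$ is zero. For such $t$, the Newton–Puiseux theorem and the boundedness of $C$ give a convergent expansion

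$$
C(t,u)=\sum_{j\ge0}C_j(t)\,u^{j/m}\qquad\text{for small }u>0.
$$

No uniformity in $t$ is needed. Since

$$
C_j(t)=\lim_{u\downarrow0}u^{-j/m}\Big(C(t,u)-\sum_{l<j}C_l(t)u^{l/m}\Big),
$$

each $C_j$ is semialgebraic, by induction and the Tarski–Seidenberg theorem.

Put $J:=m(d-1)/2$. A semialgebraic function of one variable is continuously differentiable off a finite set. So $C_J$ is Lipschitz on some nondegenerate interval $I\subset[1,2]$ that avoids the exceptional values of $t$.

Step 3. Let $a<b$ lie in $I$. By (15)–(16),

$$
\|E_{ab}C(b,u)\|^2=(d-1)u^d,\qquad\|E_{ab}C(a,u)\|^2=d(b-a)u^{d-1}+(d-1)u^d.
$$

The first identity shows that $E_{ab}C(b,u)$ has no terms of order below $u^{d/2}$. In particular, $E_{ab}C_J(b)=0$. The second shows that the leading term of $E_{ab}C(a,u)$ has order $u^{(d-1)/2}$, and that $\|E_{ab}C_J(a)\|^2=d(b-a)$. The matrices $E_{ab}$ are bounded, so

$$
d(b-a)=\|E_{ab}(C_J(a)-C_J(b))\|^2\le\text{const}\cdot(b-a)^2.
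$$

This is false when $b-a$ is small. $\square$

### 4.2. A constraint with five scenarios.

Index the scenarios and atoms by $i=0,\dots,4$, and put $y_i:=-i$ and $y:=(y_0,\dots,y_4)$. For $\omega\in(0,1]$, let $\omega_0:=\omega$, $\omega_1=\dots=\omega_4:=1$ and $p_i=q_i:=\omega_i/(4+\omega)$. The set (3) becomes

$$
\mathcal D_k(\omega)=\{z\in\mathbb R^5:\Delta_z\ge0\text{ on }\mathbb R\},\qquad\Delta_z(\tau):=\sum_{i=0}^4\omega_i\big[(\tau-y_i)_+^d-(\tau-z_i)_+^d\big].
$$

We need feasible points near $y$ at which two nearby thresholds are active.

**Proposition 2.** *Let $d\ge4$ and $1\le a<b\le2$. For all sufficiently small $\rho>0$ and all $\omega\in(0,1]$, there is $z\in\mathcal D_k(\omega)$ with $z_0=\rho b$, with $z_i-y_i=O(\omega\rho^{d-3})$ for $i\ge1$, and with*

$$
\frac d{\omega\rho^d}\sum_{i=1}^4(z_i-y_i)(\rho t+i)^{d-1}=-H_{ab}(t)+O(\rho+\omega\rho^{d-6}),\qquad t\in[1,2].\tag{17}
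$$

*The range of $\rho$ and the implied constants depend only on $d,a,b$.*

**Proof.** *Construction.* For $\eta\in\mathbb R^4$, let

$$
P_\eta(\tau):=\sum_{i=1}^4\big[(\tau+i)^d-(\tau+i-\eta_i)^d\big].
$$

Let $\Phi(\eta,\rho)\in\Pi_3$ be its remainder on division by $(\tau-\rho a)^2(\tau-\rho b)^2$. The map $\Phi$ is polynomial, and $\Phi(0,\rho)=0$. Its derivative in $\eta$ at $(0,0)$ sends $\eta$ to the cubic with coefficients

$$
d\binom{d-1}l\sum_{i=1}^4\eta_i\,i^{\,d-1-l},\qquad l=0,1,2,3.
$$

This linear map is invertible, by the Vandermonde determinant. By the implicit function theorem, for small $h\in\Pi_3$ and small $\rho$, the equation $\Phi(\eta,\rho)=h$ has a solution with $\|\eta\|=O(\|h\|)$.

Take $h(\tau):=-\omega\rho^dH_{ab}(\tau/\rho)$. Then $\|\eta\|=O(\omega\rho^{d-3})$, and $\omega\tau^d+P_\eta(\tau)$ is divisible by $(\tau-\rho a)^2(\tau-\rho b)^2$. Put $z_0:=\rho b$ and $z_i:=y_i+\eta_i$.

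The quotient in the division of $P_\eta$ has coefficients of size $O(\|\eta\|)$. Hence, coefficientwise in $t$,

$$
\frac{P_\eta(\rho t)}{\omega\rho^d}=-H_{ab}(t)+O\Big(\frac{\rho^4\|\eta\|}{\omega\rho^d}\Big)=-H_{ab}(t)+O(\rho).\tag{18}
$$

Also $P_\eta(\rho t)=d\sum_i\eta_i(\rho t+i)^{d-1}+O(\|\eta\|^2)$, and $\|\eta\|^2/(\omega\rho^d)=O(\omega\rho^{d-6})$. This proves (17).

*Feasibility.* Take $\rho$ so small that $|z_i-y_i|<1/2$ for all $i$. For $\tau>0$,

$$
\Delta_z(\tau)=\omega\tau^d+P_\eta(\tau)-\omega(\tau-\rho b)_+^d.
$$

Thus $\Delta_z$ and $\Delta_z'$ vanish at $\rho a$ and $\rho b$. By (14) and (18), $\Delta_z''>0$ at both points when $\rho$ is small. So $\Delta_z$ is positive on punctured neighbourhoods of them.

Almost everywhere,

$$
\Delta_z^{(d)}(\tau)=d!\sum_{i=0}^4\omega_i\big(\mathbf 1_{\{\tau>y_i\}}-\mathbf 1_{\{\tau>z_i\}}\big).
$$

The five terms have constant signs and are supported on disjoint intervals, so this function changes sign at most four times. If a locally absolutely continuous function vanishes on a left half-line, then its derivative changes sign at least as often as it does. Applying this repeatedly shows that $\Delta_z'$ changes sign at most four times.

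Suppose $\Delta_z(\tau_0)<0$. Recall that $\Delta_z$ vanishes far to the left. According as $\tau_0<\rho a$, $\rho a<\tau_0<\rho b$ or $\tau_0>\rho b$, there are seven increasing points at which $\Delta_z$ has the signs

$$
(0,-,+,0,+,0,+),\qquad(+,0,+,-,+,0,+)\qquad\text{or}\qquad(0,+,0,+,0,+,-).
$$

In each case the six successive increments alternate in sign. Then $\Delta_z'$ changes sign at least five times, a contradiction. Hence $z\in\mathcal D_k(\omega)$. $\square$

We can now prove the main result of this section.

**Theorem 4.3.** *Let $\mathcal U$ be any neighbourhood of $y$ in $\mathbb R^5$, for instance $\mathbb R^5$ itself.*

*(i) If $k\ge5$, then $\operatorname{xc}(\mathcal D_k(\omega)\cap\mathcal U)\to\infty$ as $\omega\downarrow0$.*

*(ii) If $k\ge8$, then $\operatorname{xc}(\mathcal D_k(\omega)\cap\mathcal U)=\infty$ for every $\omega\in(0,1]$.*

**Proof.** If either assertion fails, there are $r<\infty$ and sequences $\omega_n\in(0,1]$, $\rho_n>0$ such that

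$$
\operatorname{xc}(K_n)\le r,\qquad\rho_n\to0,\qquad\omega_n\rho_n^{d-6}\to0,\tag{19}
$$

where $K_n:=\mathcal D_k(\omega_n)\cap\mathcal U$. For (i), take $\omega_n\to0$ along which the size is bounded, and $\rho_n=\omega_n^{1/3}$, using $d\ge4$. For (ii), take $\omega_n=\omega$ and $\rho_n=1/n$, using $d\ge7$.

For every $s\in\mathbb R$ and $v\ge0$, convexity gives $s_+^d\ge d\,v^{d-1}s-(d-1)v^d$. Apply this to the terms $s=\rho_nt-z_i$ in the inequality $\Delta_z(\rho_nt)\ge0$, with $v=\rho_nu$ for $i=0$ and $v=\rho_nt+i$ for $i\ge1$. After division by $\omega_n\rho_n^d$, we find that the affine function

$$
L_{n,t,u}(z):=t^d+d\,u^{d-1}\Big(\frac{z_0}{\rho_n}-t\Big)+(d-1)u^d+\frac d{\omega_n\rho_n^d}\sum_{i=1}^4(z_i-y_i)(\rho_nt+i)^{d-1}
$$

is nonnegative on $K_n$ for all $(t,u)\in[1,2]\times(0,1]$.

For each $(a,b)$ and all large $n$, Proposition 2 supplies a point $z_n(a,b)\in\mathcal D_k(\omega_n)$. These points tend to $y$, so they eventually lie in $K_n$. For the remaining $n$, put $z_n(a,b):=y$. By (17) and (19),

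$$
L_{n,t,u}(z_n(a,b))\to S(a,b;t,u).
$$

Lemma 4.1 now gives a bounded factorization of $S$, contradicting Lemma 4.2. $\square$

By Proposition 1, a semidefinite formulation of $\mathcal C_k$ would give formulations of size $O(NM)$ for all the sets $\mathcal D_k$. Theorem 4.3(i) therefore also shows that $\mathcal C_k$ has no semidefinite formulation for any $k\ge5$.

## 5. Examples.

We close with an academic example and a portfolio model. Both are treated analytically.

**Example 1.** Let $Y$ be uniform on $\{0,4\}$. Let $G(x)$ equal $x$ with probability $8/9$ and $10$ with probability $1/9$. Consider

$$
\min_{x\in[0,4]}\ x\quad\text{s.t.}\quad G(x)\succeq_3Y.
$$

If the thresholds are restricted to the support $\{0,4\}$, the optimal value is $1$. Adding the condition $\mathbb E[G(x)]\ge\mathbb E[Y]$ does not change this.

The true value is $x^*=2-1/\sqrt2\approx1.293$. Indeed, the inequality at $t=2+4\sqrt2$ reads $\frac89(t-x)^2\le36$, which is equivalent to $x\ge x^*$. Feasibility of $x^*$ follows from Theorem 3.1. Take $U=V=W=0$ at $y=0$, and

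$$
U=(9,0),\qquad V=(\tfrac94,0),\qquad W=(\tfrac9{16},0)
$$

at $y=4$. For condition (b), take $S=(x^*,\,2+4\sqrt2)$, which has mean $2$ and variance $4$, as does $Y$. Thus the system (8), whose data are rational, captures an active threshold that is irrational and lies outside the convex hull of the support of $Y$.

**Example 2.** Consider the portfolio model of [14, Example 2], with dominance of order $k$. The expected return is maximized over long-only portfolios that dominate the equally weighted one.

With $N$ observations, (8) and (13) turn this model into an exact second-order cone program with $O(N^2)$ cone constraints for $k=3$ and $k=4$.

Now take five equally likely scenarios and six assets, with return vectors $y+e_0,\dots,y+e_4$ and $y-e_0-\dots-e_4$. Here $y$ is as in Section 4.2 and the $e_i$ are the unit vectors. The equally weighted portfolio has return vector $y$. The map from portfolios to return vectors is an affine bijection of the simplex onto a neighbourhood of $y$. By Theorem 4.3(ii), for $k\ge8$ the set of feasible portfolios has no semidefinite formulation.
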